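# Logarithmically Many Filtrations Distinguish Any Two Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological layers for graph neural networks compute the persistence diagrams of a few vertex filtrations. They are known to match Weisfeiler–Lehman tests, provided the outcome of the test is first stored in the filtration. We show that they can do far more without such help. For any two non-isomorphic graphs on $n$ vertices, $O(\log n)$ *random* injective filtrations of the first graph produce, with high probability, diagrams in dimensions 0 and 1 that *no relabelling* of the second graph reproduces. The same holds for bounded learnt filtrations with added noise. The logarithm is optimal: some pairs require more than $\frac12\log_2 n-7$ filtrations, however these are chosen.

## 1 Introduction

Message-passing graph neural networks (GNNs) cannot tell apart graphs that the Weisfeiler–Lehman test WL[1] regards as equal [21]. Persistent homology is a popular remedy. The layer TOGL of Horn et al. [10] assigns $k$ numbers to every vertex, sweeps through the graph in each of the resulting $k$ orders, and records when components merge and cycles close. Their main theorem [10, Theorem 2] states that if WL[1] distinguishes two graphs, then some injective filtration gives them different 0-dimensional persistence diagrams. Ballester and Rieck [3] extended the comparison to every level of the WL hierarchy.

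These results leave two gaps. First, the proofs write the outcome of the test into the filtration and read it back from the birth times, so they do not measure what the persistence computation adds. Second, injective filtrations can give different diagrams to *isomorphic* graphs [11], so a difference is not in itself evidence of anything.

We address both gaps. We allow filtrations that know nothing about the graph, and we require their diagrams to rule out every relabelling of the other graph. As an example, the prism and the Möbius ladder on $n$ vertices have the same WL[1] labels and the same Betti numbers. Our results show that (i) $O(\log n)$ random filtrations tell them apart, (ii) with $0.99\log_3 n$ random filtrations their outputs are almost identically distributed, and (iii) eight well-chosen filtrations are enough.

**Our contributions.** We replace the hypothesis that a WL test distinguishes the graphs by the hypothesis that they are non-isomorphic, and we replace one purpose-built filtration by $O(\log n)$ random ones. We prove that $\Omega(\log n)$ filtrations are necessary, even if they are tailored to the pair of graphs. We also show that cycles are essential: with 0-dimensional diagrams alone, the required number is exactly $\binom n2$.

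## 2 Background: Persistence Diagrams of Graphs

All graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$. A *filtration* is an injective function $f\colon V\to\mathbb R$. It defines the nested subgraphs $G_\tau$ induced by $\{v: f(v)\le\tau\}$. A vertex is a *root* of $G_\tau$ if it has the smallest value in its component. The *death time* $d(v)$ is the first $\tau\ge f(v)$ at which $v$ is not a root, or $\infty$ if there is none.

The diagram $\mathcal D^{(0)}$ consists of the $n$ tuples $(f(v),d(v))$. The diagram $\mathcal D^{(1)}$ contains $(f(v),\infty)$ with multiplicity equal to the increase of the Betti number $\beta_1(G_\tau)$ at $\tau=f(v)$.

**Notation.** As in [10], we write $\mathbf{ph}(G,f)=(\mathcal D^{(0)},\mathcal D^{(1)})$. The *indegree* $\mathrm{in}_{G,f}(v)$ is the number of neighbours $w$ of $v$ with $f(w)<f(v)$. The following observation appears in Belton et al. [4, Lemma 11].

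**Lemma 1.** *The indegree of $v$ is the number of tuples of $\mathcal D^{(0)}$ that die at $f(v)$ plus the number of tuples of $\mathcal D^{(1)}$ that are born at $f(v)$.*

*Proof.* Adding $v$ changes the Euler characteristic $\beta_0-\beta_1$ by $1-\mathrm{in}_{G,f}(v)$. It changes $\beta_0$ by one minus the number of deaths, and $\beta_1$ by the number of births. ∎

## 3 Related Work

The strongest comparison with the WL hierarchy that we know of is due to Ballester and Rieck [3]. For each $\ell$, they give an equivariant filtration whose 0-dimensional diagrams are at least as expressive as the $\ell$-dimensional folklore WL test. Their argument can encode any graph invariant, but the filtration has to compute that invariant first. Immonen et al. [11] characterise the graphs distinguished by 0-dimensional diagrams of colour-based filtrations and exhibit pairs on which all such filtrations fail. Diagrams have since been enriched with spectra [13] and with message passing [8]. We keep the ordinary diagrams, use no higher-dimensional simplices, and compute nothing in advance.

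Randomness is known to strengthen graph representations. GNNs with random node features can approximate every function on graphs of a fixed order [1] (see also [19]), and sampled homomorphism counts are complete in expectation [20]. We adopt the idea of random features, but these results do not say how much of a graph survives in its persistence diagrams.

Closest to our question is the reconstruction of a graph in $\mathbb R^d$ from directional diagrams. Belton et al. [4] use $n^2-n+d+1$ filtrations, and Fasy et al. [6] use $O(d+|E|\log n)$ adaptively chosen ones. Fasy, Millman and Schenfisch [7] obtain linear lower bounds by exchanging edges among four vertices, a device that we also use. Reconstruction is harder than our task: even with unconstrained filtrations, it needs $\Omega(n/\log n)$ of them (Appendix B.3).

Finally, isomorphism can be tested by hashing a graph and taking a union bound over all relabellings; see, for instance, [16]. A diagram is too weak a hash for this argument, since two different graphs can collide with probability at least $1/3$ (Lemma 6).

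## 4 Signatures: Persistent Homology with Several Filtrations

For filtrations $F=(f_1,\dots,f_k)$, write $F(v)=(f_1(v),\dots,f_k(v))$. The *signature* of $G$ is

$$\mathrm{sig}(G,F)=\big(\{F(v):v\in V\},\ \mathbf{ph}(G,f_1),\dots,\mathbf{ph}(G,f_k)\big).$$

The first entry records which birth times belong to the same vertex. A single TOGL layer has all of this information, since it stores the $k$ tuples of each vertex together.

**Definition.** $F$ *separates $G$ from $G'$* if $\mathrm{sig}(G,F)\ne\mathrm{sig}(G',F')$ for *every* family $F'$ of filtrations of $G'$.

Equal first entries determine a bijection between the vertex sets. Hence $F$ separates $G$ from $G'$ if and only if no graph $H\cong G'$ on the vertex set $V$ satisfies

$$\mathbf{ph}(H,f_i)=\mathbf{ph}(G,f_i)\qquad\text{for } i=1,\dots,k. \tag{1}$$

Isomorphic graphs are never separated, and graphs of different orders always are. Allowing ties would not help, because the diagrams of a function with ties can be recovered from those of any injective refinement.

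**Complexity and limitations.** For $k=O(\log n)$, sorting and union–find compute the signature in time $O((n+|E|)\log^2 n)$. Our results concern the information in the signature. They give no efficient way to decide whether a signature can come from $G'$, and we have not optimised constants. Our lower bounds apply to signatures, and not to networks that also align 1-dimensional tuples by edges or pass further messages.

### 4.1 Choosing the Filtrations

Let $0<\alpha\le1$. A random family $F$ is *$\alpha$-spread* if its $kn$ values are independent and each has a density that is at least $\alpha$ on $[0,1]$. The densities may depend on the graph in any way. Two cases are of particular interest.

* *Uniform filtrations* have all values uniform on $[0,1]$. Here $\alpha=1$.
* *Noisy learnt filtrations* have values $g_i(v)+\eta_i(v)$, where $g_i(v)\in[0,1]$ is the output of any deterministic network and the $\eta_i(v)$ are independent and uniform on $[-1,1]$. Here $\alpha=1/2$.

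In the first case, and in the second if the network is equivariant, the distribution of the signature is an isomorphism invariant.

### 4.2 Differentiability and Expressivity

Spread filtrations are almost surely injective, so they meet the hypothesis under which persistent homology can be differentiated [9, 10]. Our main theorem shows that few of them suffice for every pair of graphs.

**Theorem 1.** *Let $G$ and $G'$ be non-isomorphic graphs on $n$ vertices. An $\alpha$-spread family of $k$ filtrations separates $G$ from $G'$ with probability at least*

$$1-5n^4\exp(-\alpha^2k/1600).$$

*In particular, $O(\log(n/\delta))$ uniform or noisy learnt filtrations succeed with probability at least $1-\delta$.*

*Proof sketch.* Suppose that $H\cong G'$ satisfies (1). By Lemma 1, $G$ and $H$ have the same indegrees. Hall's theorem yields $t\ge1$ disjoint pairs $u_ja_j$ on which the graphs differ, such that all differences at the vertices $u_j$ lie within a set of at most $3t$ vertices. Since $H$ is a copy of $G'$, there are only $n^{O(t)}$ such local configurations. A rank argument shows that one random filtration gives equal indegrees at all $u_j$ with probability $e^{-\Omega(\alpha^2t)}$, however large their degrees are. A union bound over the configurations finishes the argument. Appendix A contains the complete proof. ∎

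Every fixed level of the WL hierarchy fails on some non-isomorphic pair [5]. In the randomised sense of Theorem 1, components and cycles are therefore strictly more expressive than each level.

The strong version in Appendix A also covers node labels and entire data sets. For any $N$ graphs on $n$ vertices, $O(\log(n/\delta)+\sqrt{\log N})$ uniform filtrations identify the input among them, up to isomorphism, with probability at least $1-\delta$.

## 5 Lower Bounds

We now examine which ingredients of Theorem 1 are needed: the logarithmic number of filtrations (Section 5.1) and the use of cycles (Section 5.2). Section 5.3 shows what can be saved on sparse graphs.

### 5.1 Number of Filtrations

**Theorem 2.** *Let $k\ge1$.*

1. *If $k\le\frac12\log_2n-7$, there are non-isomorphic graphs $G,G'$ on $n$ vertices such that no family of $k$ filtrations separates $G$ from $G'$.*
2. *Let $n\ge6$ be even. Under $k$ uniform filtrations, the signatures of the prism and the Möbius ladder on $n$ vertices have total variation distance at most $\exp(-\lfloor n/4\rfloor3^{-k})$.*
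3. *There are two non-isomorphic graphs, neither of which is separated from the other by any $k$ filtrations, and whose signatures under $k$ uniform filtrations are identically distributed.*

The proof is in Appendix B. By Theorem 1 and part 1, the worst-case number of filtrations needed for separation is $\Theta(\log n)$, and random filtrations are optimal up to a constant factor. Part 2 shows that, with uniform filtrations, the logarithm is needed even for a statistical test that may err on both graphs. Part 3 shows that no constant number suffices even if we may choose the direction of separation.

### 5.2 The Role of Cycles

**Proposition 1.** *Let $n\ge3$. If the 1-dimensional diagrams are omitted from the signature, the worst-case number of filtrations needed for separation is exactly $\binom n2$.*

*Proof.* If a filtration begins with $u$ and then $v$, we have $d(v)=f(v)$ if and only if $uv$ is an edge. One filtration per pair thus determines the graph. With fewer filtrations, some pair is never the initial one. Deleting this edge from $K_n$ leaves all non-empty sublevel graphs connected, so no $\mathcal D^{(0)}$ changes. Hence $K_n$ is not separated from $K_n$ minus an edge. ∎

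The first step of this proof also gives the literal conclusion of [10, Theorem 2] for any two different graphs on $V$: start the filtration with a pair on which they differ.

### 5.3 Sparse Graphs

On sparse graphs, choosing the filtrations does pay off. The next proof applies the edge test of [4], a difference of two indegrees, to many edges at once.

**Proposition 2.** *If $E$ is a union of $s\ge1$ star forests, there are $2s$ filtrations for which (1) implies $H=G$.*

*Proof.* For each star forest, let $f$ list the stars one after another, each centre before its leaves, followed by any remaining vertices. Obtain $f'$ by moving each centre to just after its leaves. For a leaf $v$ with centre $c$, the difference $\mathrm{in}_{H,f}(v)-\mathrm{in}_{H,f'}(v)$ indicates whether $vc\in E(H)$. Thus (1) and Lemma 1 give $E\subseteq E(H)$. Summing indegrees gives $|E|=|E(H)|$. ∎

By Vizing's theorem, a graph of maximum degree three is a union of four matchings. Eight filtrations, the number used in the experiments of [10], therefore suffice for it.

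## 6 Conclusion

We showed that ordinary persistence diagrams separate any two non-isomorphic graphs, using injective filtrations that need not depend on the graph, and that the required number of filtrations is $\Theta(\log n)$. The optimal constant remains open. So does the growth rate when both the filtrations and the direction of separation may be chosen: we only know that it is unbounded and $O(\log n)$.

## A Expressivity of Random Filtrations: Proofs

We first localise the difference between two graphs (Lemma 2). We then bound the probability that a filtration misses it (Lemmas 3–5), and finally prove a strong version of Theorem 1.

**Lemma 2.** *Let $\Gamma$ be a graph with at least one edge. There are a non-empty vertex set $W$, an integer $t\ge|W|/3$, and distinct vertices $u_1,\dots,u_t,a_1,\dots,a_t\in W$ such that every $u_ja_j$ is an edge and every neighbour of every $u_j$ lies in $W$.*

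*Proof.* Write $\Gamma(X)$ for the set of vertices with a neighbour in $X$. Choose an inclusion-minimal non-empty set $X$ of non-isolated vertices with $|\Gamma(X)|\le|X|$. One exists, because the set of all non-isolated vertices qualifies.

Every non-empty proper subset $X'$ satisfies $|\Gamma(X')|>|X'|$. Also $|\Gamma(X)|\ge|X|$: this is clear if $|X|=1$, and otherwise follows by omitting one vertex of $X$. Hall's theorem gives a bijection $\mu\colon X\to\Gamma(X)$ with $\mu(u)$ adjacent to $u$.

Put $W=X\cup\Gamma(X)$. The arcs $u\to\mu(u)$ partition $W$ into directed paths and cycles, each with at least two vertices. One with $\ell$ vertices contains $\lfloor\ell/2\rfloor\ge\ell/3$ vertex-disjoint arcs. Take these arcs as $u_j\to a_j$. Each $u_j$ lies in $X$, so its neighbours lie in $W$. ∎

In the next two lemmas, $M$ is a real $t\times t$ matrix whose diagonal entries are all non-zero. The *support* of a row is the set of columns in which it is non-zero. The first lemma uses a load-balancing rule in the spirit of online matching [14].

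**Lemma 3.** *There are a linear order of the columns, a set $I$ of at least $t/2$ rows, and for each $i\in I$ a non-empty subset $S_i$ of the support of row $i$, such that*

* *(a) every column in that support but outside $S_i$ precedes every column of $S_i$;*
* *(b) $\sum_{i\in I:\,j\in S_i}1/|S_i|\le2$ for every column $j$.*

*Proof.* Give every column a load, initially zero, and call it open while its load is less than one. Process the rows in turn. Let $S_i$ be the set of currently open columns in the support of row $i$. If it is non-empty, put $i$ into $I$ and add $1/|S_i|$ to the load of each of its columns.

No load reaches two, which gives (b). Order the columns by the step at which they close, breaking ties arbitrarily and putting those that stay open last. This gives (a). The total load is $|I|$, so at most $|I|$ columns close. If $i\notin I$, then column $i$ has closed, since $M_{ii}\neq0$. Hence $t-|I|\le|I|$. ∎

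The matrix $M$ may have rank one. The key step is that a random mask gives it linear rank.

**Lemma 4.** *Let $T_1,\dots,T_t$ be uniform on $[0,1)$ and $y_1,\dots,y_t$ uniform on $[0,\frac12)$, all independent. Define*

$$B_{ij}=M_{ij}\,\mathbf 1[\,y_j<T_i\le y_j+\tfrac12\,].$$

*Then $\mathbb E\,2^{-\operatorname{rank}B}\le e^{-t/1024}$.*

*Proof.* Apply Lemma 3. Set $q_i=1/(4|S_i|)$ for $i\in I$ and $q_i=0$ otherwise. These numbers are deterministic. View $[0,1)$ as a circle, put $T_i'=T_i+q_i/2\bmod1$, and define $B'$ from $T'$ and $y$ in the same way as $B$. Then $B'$ and $B$ have the same distribution.

Say that *$i$ hits $j$* if exactly one of $T_i,T_i'$ lies in the half-circle $(y_j,y_j+\frac12]$. Up to a null event, this means that the short arc from $T_i$ to $T_i'$ contains $y_j$ or $y_j+\frac12$. The event has probability $q_i$ conditionally on $T_i$, and also conditionally on $y_j$. Consequently, hits in the same row are independent, and so are hits in the same column.

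For $i\in I$ and $j\in S_i$, let $A_{ij}$ be the event that $i$ hits $j$ and no other column of $S_i$. Then

$$\Pr(A_{ij})\ge q_i(1-|S_i|q_i)=\tfrac34q_i,\qquad \Pr(A_{ij}\cap A_{i'j})\le q_iq_{i'}\quad(i\ne i').$$

Put $\lambda_j=\sum_{i\in I:\,j\in S_i}q_i$. We have $\lambda_j\le\frac12$ by (b), and $\sum_j\lambda_j=|I|/4\ge t/8$. Bonferroni's inequality gives

$$\Pr\Big(\bigcup_iA_{ij}\Big)\ge\tfrac34\lambda_j-\tfrac12\lambda_j^2\ge\tfrac12\lambda_j .$$

An entry $(B'-B)_{ij}$ is non-zero exactly when $M_{ij}\ne0$ and $i$ hits $j$. By (a), on the event $A_{ij}$ the last non-zero entry of row $i$ of $B'-B$ lies in column $j$. Rows whose last non-zero entries lie in distinct columns are linearly independent. Therefore

$$2\,\mathbb E\operatorname{rank}B\ \ge\ \mathbb E\operatorname{rank}(B'-B)\ \ge\ \tfrac12\sum_j\lambda_j\ \ge\ t/16 .$$

We now use the bounded differences inequality [17] in its exponential form. If $Z$ is a function of $\ell$ independent variables and changes by at most one when one variable changes, then $\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\ell/8}$ for all real $\theta$. Each of our $2t$ variables affects just one row or one column of $B$, so this applies to the rank. With $\theta=-1/16$,

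$$\mathbb E\,2^{-\operatorname{rank}B}\le\mathbb E\,e^{-\operatorname{rank}B/16}\le\exp\Big(-\frac t{512}+\frac t{1024}\Big)=e^{-t/1024}.\qquad∎$$

**Lemma 5.** *Let $\Delta$ be a real matrix indexed by $W\times W$. Let $u_1,\dots,u_t,a_1,\dots,a_t\in W$ be distinct, with $\Delta(u_j,a_j)\ne0$ for all $j$. For an $\alpha$-spread filtration $f$ of $W$, the equations*

$$\sum_{w\in W}\Delta(u_i,w)\,\mathbf 1[f(w)<f(u_i)]=0\qquad(i=1,\dots,t) \tag{2}$$

*hold simultaneously with probability at most $\exp(-\alpha^2t/1025)$.*

*Proof.* First suppose that the values at the $2t$ listed vertices are independent and uniform on $[0,1]$, and that all other values are fixed arbitrarily. Write $f(u_i)=T_i$ and $f(a_j)=y_j+\xi_j/2$, where $T,y$ are as in Lemma 4 and the $\xi_j$ are independent fair bits. Then

$$\mathbf 1[f(a_j)<f(u_i)]=\mathbf 1[y_j<T_i]-\xi_j\,\mathbf 1[y_j<T_i\le y_j+\tfrac12].$$

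Thus (2) takes the form $B\xi=h$, where $B$ is the matrix of Lemma 4 for $M_{ij}=\Delta(u_i,a_j)$ and $h$ does not depend on $\xi$. Condition on $T$ and $y$. A solution is determined by its $t-\operatorname{rank}B$ free coordinates, so at most a fraction $2^{-\operatorname{rank}B}$ of the bit vectors are solutions; this is Odlyzko's observation [18]. By Lemma 4, the probability of (2) is at most $e^{-t/1024}$.

In general, generate each value by tossing a coin with success probability $\alpha$. On success, sample uniformly from $[0,1]$, and otherwise sample from the remaining part of the density. Call $j$ good if the coins of both $u_j$ and $a_j$ succeed. The number $Z$ of good indices is binomial with parameters $t$ and $\alpha^2$.

Condition on the coins and on all values outside the good pairs, and keep only the equations with good indices. The first case bounds their probability by $e^{-Z/1024}$. Since $1-e^{-1/1024}\ge1/1025$,

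$$\mathbb E\,e^{-Z/1024}=\big(1-\alpha^2(1-e^{-1/1024})\big)^t\le e^{-\alpha^2t/1025}.\qquad∎$$

**Theorem 3 (Separation, strong version).** *Let $G=(V,E)$ have $n$ vertices, let $\mathcal C$ be a collection of $N\ge1$ graphs on $n$ vertices, and let $F$ be an $\alpha$-spread family of $k$ filtrations of $G$. With probability at least*

$$1-5n^4\exp\big(2\sqrt{\ln N}-\alpha^2k/1600\big),$$

*every graph $H$ on $V$ that satisfies (1) and is isomorphic to a member of $\mathcal C$ is equal to $G$.*

*Proof.* A *configuration of size $s\ge2$* is a triple $(W,P,U)$ such that

* $W\subseteq V$ has $s$ elements;
* $P$ is a graph on $W$ isomorphic to an induced subgraph of a member of $\mathcal C$;
* $U\subseteq W$ has at least $s/3$ elements, and they can be matched to distinct vertices of $W\setminus U$ along pairs on which $P$ and $G[W]$ differ.

The configuration *survives* if every vertex of $U$ has the same indegree in $P$ as in $G[W]$ under each $f_i|_W$. Apply Lemma 5 to the difference of the two adjacency matrices. As the $k$ filtrations are independent, the survival probability is at most $\exp(-\alpha^2ks/3075)$.

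Suppose that $H\ne G$ satisfies (1) and is isomorphic to a member of $\mathcal C$. Apply Lemma 2 to the graph with edge set $E\,\triangle\,E(H)$, and put $U=\{u_1,\dots,u_t\}$ and $P=H[W]$. By Lemma 1, all indegrees agree in $G$ and $H$. The two graphs also agree on all pairs between $U$ and $V\setminus W$. Hence $(W,P,U)$ is a surviving configuration.

It remains to count configurations of size $s$. There are at most $n^s/s!$ choices of $W$ and $2^s$ choices of $U$. The graph $P$ is specified by a member of $\mathcal C$ and an injection of $W$ into its vertices. The number of choices of $P$ is therefore at most

$$\min\big\{Nn^s,\,2^{\binom s2}\big\}\le n^s\exp\big(\min\{\ln N,s^2\}\big)\le n^se^{s\sqrt{\ln N}}.$$

Set $x=n^2\exp(\sqrt{\ln N}-\alpha^2k/3075)$. If $x\le1$, the probability that some configuration survives is at most

$$\sum_{s\ge2}\frac{(2x)^s}{s!}\le(e^2-3)x^2\le5x^2 .$$

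If $x>1$, the bound $5x^2$ is trivial. The claim follows because $2/3075>1/1600$. ∎

Taking $\mathcal C=\{G'\}$ proves Theorem 1. Taking $\mathcal C$ to be a data set containing $G$ proves the identification statement in Section 4.2.

For graphs with node labels, append the label of $v$ to $F(v)$ in the signature. Equal signatures then give a label-preserving bijection, and the conclusion $H=G$ says that this bijection is an isomorphism.

## B Lower Bounds: Proofs

Suppose that $a,b,c,d$ induce in $G$ the 4-cycle with edges $ab,bd,dc,ca$. *Switching* it means replacing $ac,bd$ by $ad,bc$. We say that a filtration *keeps two sets apart* if all its values on one of them are smaller than all its values on the other.

**Lemma 6.** *If $f$ keeps $\{a,b\}$ and $\{c,d\}$ apart, switching does not change $\mathbf{ph}(G,f)$. A uniform filtration keeps these sets apart with probability $1/3$.*

*Proof.* A sublevel set meets $\{a,b,c,d\}$ in the empty set, a single vertex, one of the edges $ab$ and $cd$, a path on three vertices, or the whole 4-cycle. Each non-empty intersection is connected both before and after switching, and has the same number of edges. Every sublevel graph thus keeps its partition into components and its number of edges. These determine both diagrams. Finally, 8 of the 24 orders of the four vertices keep the two pairs apart. ∎

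### B.1 Arbitrary Filtrations

*Proof of Theorem 2, part 1.* Put $r=\lfloor\log_4n\rfloor$ and $Q=4^r$, so that $k\le r-7$. It suffices to construct graphs on $Q-1$ vertices, since we can then add isolated vertices.

Equip $\mathbb F_2^{2r}$ with a non-degenerate alternating form. Let $G$ be the *symplectic graph*: its vertices are the non-zero vectors, and $x,y$ are adjacent if $\langle x,y\rangle=1$. A *square* is a linearly independent tuple $(a,b,c,d)$ that induces the 4-cycle $ab,bd,dc,ca$. We show that any $k$ filtrations overlook the switch of some square, and that all such switches give the same graph $G'\not\cong G$.

**Two large sets are kept apart.** Start with disjoint vertex sets $A,B$ of size $2^{2r-2}$. Scan the vertices in the order of $f_1$ until half of one set has appeared. Keep this half, together with the upper half of the other set. The two halves are kept apart by $f_1$. Repeating this for $f_2,\dots,f_k$, we obtain disjoint sets $A,B$ that all $k$ filtrations keep apart, each of size

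$$L=2^{2r-2-k}\ge32\sqrt Q .$$

**They contain a square.** For a vertex set $Y$, let $\widehat Y(x)=\sum_{y\in Y}(-1)^{\langle x,y\rangle}$. Orthogonality of characters gives $\sum_x\widehat Y(x)^2=Q|Y|$. By Cauchy–Schwarz, $|\sum_{x\in X}\widehat Y(x)|\le\sqrt{Q|X||Y|}$ for every $X$, which is Lindsey's lemma. Hence

$$|X|,|Y|\ge4\sqrt Q\quad\Longrightarrow\quad\text{at least }\tfrac38|X||Y|\text{ pairs in }X\times Y\text{ are adjacent.} \tag{3}$$

Call a vector $x$ *bad* if $|\widehat B(x)|>L/6$. There are at most $36Q/L\le9L/256$ bad vectors. Thus at most $27L^2/256<3L^2/8$ pairs $(a,b)\in A^2$ have one of $a,b,a+b$ bad. By (3), we can fix adjacent $a,b\in A$ for which none of the three is bad.

Let $X$ consist of the vertices of $B$ adjacent to $a$ but not to $b$, and $Y$ of those adjacent to $b$ but not to $a$. Then

$$|X|=\tfrac14\big(L-\widehat B(a)+\widehat B(b)-\widehat B(a+b)\big)\ge L/8\ge4\sqrt Q,$$

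and the same bound holds for $|Y|$. By (3), more than $|X|$ pairs $(c,d)\in X\times Y$ are adjacent, whereas at most $|X|$ pairs satisfy $c+d=a+b$. Choose an adjacent pair with $c+d\ne a+b$.

The four vertices induce the required 4-cycle. Pairing a non-trivial linear relation among them with $a$ and with $b$ shows that it must be $a+d=0$, $b+c=0$ or $a+b+c+d=0$. The first two are impossible because $A\cap B=\emptyset$, and we have excluded the third. So $(a,b,c,d)$ is a square. By Lemma 6, switching it gives a graph $H$ that satisfies (1).

**The switched graph is independent of the filtrations.** Witt's theorem [2, Theorem 3.9] states that a form-preserving linear bijection between subspaces of a non-degenerate symplectic space extends to an isometry of the whole space. Any square is therefore mapped to any other by an automorphism of $G$. All switches of squares thus give a single isomorphism type $G'$.

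Finally, any two distinct vertices of $G$ have exactly $Q/4$ common neighbours. Among the $Q/4>4$ vertices adjacent to $c$ but not to $d$, choose $w\notin\{a,b,c,d\}$. Switching leaves the neighbourhood of $w$ unchanged, while $a$ loses $c$ and gains $d$. Afterwards $a$ and $w$ have $Q/4-1$ common neighbours, so $G'\not\cong G$. ∎

### B.2 Uniform Filtrations

*Proof of Theorem 2, part 2.* Let $m=n/2$. For $z\in\mathbb F_2^{\mathbb Z_m}$, define a graph $L_z$ on $\mathbb Z_m\times\mathbb F_2$ with *rungs* $(j,0)(j,1)$ and edges $(j,e)(j+1,e+z_j)$.

Exchanging the ends of rung $j$ flips $z_{j-1}$ and $z_j$. The isomorphism type therefore depends only on the parity of the Hamming weight $|z|$. Even parity gives the prism and odd parity the Möbius ladder. They are non-isomorphic, since $L_z$ is bipartite exactly when $m+|z|$ is even.

Flipping $z_j$ switches the 4-cycle on rungs $j$ and $j+1$. Fix $\lfloor m/2\rfloor$ disjoint pairs of consecutive rungs. Each pair is kept apart by all $k$ filtrations with probability $3^{-k}$, independently of the other pairs.

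Choose $z$ uniformly among the even vectors, independently of $F$. Obtain $z'$ by flipping the coordinate of the first pair that is kept apart by all filtrations, or coordinate $0$ if there is none. This coordinate depends only on $F$, so $z'$ is a uniform odd vector independent of $F$.

Thus $\mathrm{sig}(L_z,F)$ and $\mathrm{sig}(L_{z'},F)$ form a coupling of the two distributions. By Lemma 6, they differ with probability at most $(1-3^{-k})^{\lfloor m/2\rfloor}\le\exp(-\lfloor n/4\rfloor3^{-k})$. ∎

### B.3 Separation in Either Direction

Consider a graph on $s$ vertices with $k$ filtrations, and number its vertices in the order of $f_1$. Its *record* lists, for each vertex and each filtration, the position of the vertex in the order, its indegree, and the number of the vertex at whose value it dies (or $\infty$). There are at most $(s+1)^{3sk}$ records, and at least $2^{\binom s2}/s!$ isomorphism types of graphs.

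If two filtered graphs have the same record, then identifying equally numbered vertices gives (1), by Lemma 1. Separating every graph on $s$ vertices from all others at once therefore needs $k=\Omega(s/\log s)$. This proves the claim in Section 3. It also shows that the term $\sqrt{\log N}$ for data sets is needed, up to a factor $\log\log N$.

To obtain a single hard pair, we combine this count with a gadget that remembers only the parity of an arrangement. Parity constructions of this kind are known from reconstruction problems [12, 15].

*Proof of Theorem 2, part 3.* Choose $s$ so large that there are $m=(s+1)^{3sk}+1$ pairwise non-isomorphic graphs $X_1,\dots,X_m$ on $s$ vertices. Take disjoint *blocks* $V_1,\dots,V_m$ of $s$ vertices each. For every even permutation $\rho$ of $\{1,\dots,m\}$:

* add vertices $z_{\rho,0},\dots,z_{\rho,m}$;
* for $j\ge1$, join $z_{\rho,j}$ to $z_{\rho,0}$ and to all of $V_{\rho(j)}$;
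* for $j\ge0$, attach $j+1$ new leaves to $z_{\rho,j}$.

Complete the graph by choosing a permutation $\pi$ and placing a copy of $X_j$ on $V_{\pi(j)}$ for each $j$. Let $\mathcal G_+$ and $\mathcal G_-$ be the sets of all graphs obtained in this way with $\pi$ even and odd, respectively.

**Each set lies in one isomorphism class, and the classes differ.** Suppose that two completions use $\pi$ and $\sigma\pi$, with $\sigma$ even. An isomorphism sends each $V_p$ to $V_{\sigma(p)}$ by an isomorphism of the block graphs, and sends $z_{\rho,j}$ with its leaves to $z_{\sigma\rho,j}$ with its leaves.

Conversely, the attached leaves are the only vertices of degree one. The vertices $z_{\rho,j}$, their indices $j$, and the blocks joined to them can therefore be recognised from the graph. The permutation $\pi$ is even exactly when some vertex of index $0$ has, for every $j\ge1$, a neighbour of index $j$ whose block induces $X_j$. So the parity is an isomorphism invariant.

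**A block matters only through its record.** Fix $F$, and replace the graph on one block by another with the same record under the restricted filtrations. All indegrees stay the same.

Consider a sublevel set of some $f_i$, and note that all vertices of the block have the same outside neighbours. If none of these neighbours is present, the present part of the block is a union of components, whose roots are determined by the record. If one is present, it connects the whole present part of the block, so the partition into components does not depend on the block graph. In both cases the roots are unchanged. Hence $\mathcal D^{(0)}$ is unchanged, and by Lemma 1 so is $\mathcal D^{(1)}$.

**Exchanging two blocks.** In every member of $\mathcal G_+\cup\mathcal G_-$, two of the $m$ blocks have the same record. Take the lexicographically first such pair, and exchange their graphs along the bijection that preserves the numbering. This bijection preserves all $k$ orders, so every block keeps its record.

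For each $F$, we have thus defined an involution that exchanges $\mathcal G_+$ and $\mathcal G_-$ and preserves the signature. Hence no $F$ separates either isomorphism type from the other. Moreover, for each $F$ the involution carries the uniform distribution on $\mathcal G_+$ to the uniform distribution on $\mathcal G_-$. Under uniform filtrations, the distribution of the signature depends only on the isomorphism type, so the two distributions coincide. ∎
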